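# The Information Bottleneck under Perfect Privacy on Fixed Alphabets: No Single-Letter Formula and No Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the information bottleneck under perfect privacy when a memoryless source is encoded in blocks, and ask whether the rate–utility function can be described or computed once the alphabets are fixed. First, we give a family of sources with seven observation letters and three sensitive values for which a bound on the first-order utility gain is attained exactly when a parameter is a negative integer power of two. It follows that the function has no single-letter or finite-letter formula with bounded auxiliary alphabets. Second, there is one fixed, much larger triple of alphabets on which no algorithm approximates the function to a requested accuracy from the source probabilities and the rate. The second result uses the undecidability of subgroup tests.

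## I. Introduction

The information bottleneck (IB) [1] asks how much a representation $U$ of an observation $X$ can reveal about a relevant variable $Y$ at a given rate. Much of its value comes from additivity: for a memoryless source, encoding long blocks gives nothing more than encoding one letter [2], [3]. One finite-dimensional optimization is therefore the fundamental limit.

Perfect privacy requires in addition that $U$ be independent of a sensitive variable $S$. For one letter and an inactive rate constraint, this problem is a linear program [4], [5]. Zhong, Assaad and Sreekumar [6] recently gave a convergent local solver for the one-letter problem with an active rate constraint. Privacy constraints can destroy additivity [3], however, so one letter need not show what a private encoder can achieve. The natural goal is a formula for the block limit, or at least an algorithm. We show that neither exists, even when the alphabets are fixed in advance.

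### A. Related work

The one-letter IB and privacy funnel are NP-hard when the alphabets are part of the input [7]. This does not exclude a formula or an algorithm. If privacy is relaxed to $I(U;S^n)=o(n)$, the block problem is single-letter by the Körner–Marton entropy characterization [8, Ch. 15]. Our results are thus effects of exact independence.

Körner [9] asked what a single-letter characterization should mean. Li [10] showed that very general characterizations exist if auxiliary alphabets may be unbounded. We exclude formulas with bounded alphabets through o-minimality. Definability of entropy expressions is used in [6] for convergence analysis, and o-minimality is applied to a one-bit MIMO capacity in [11].

The closest work to our second theorem is Xiao's proof that quantum capacity is uncomputable when the dimensions may vary [12]; see also [13] for Gaussian networks. Like [12], we start from the subgroup tests of [14], [15], recover permutations by predicting bits from random subsets of other bits, and use the fourth-order term of the binary entropy. The reduction in [12] needs noncommuting signals, because the corresponding classical entropy difference is additive. Here all variables are classical, and exact privacy supplies the nonadditivity.

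We also use order-infinity resolvability [16], conditioning on a sparse random set [17], a variant of the sparse Friedgut–Kalai–Naor theorem [18], and the encoding of computations by local rules [19].

### B. Contributions

- We show that the block rate–utility function has no finite-letter formula with bounded auxiliary alphabets, already for $|\mathcal S|=3$, $|\mathcal X|=7$ and $|\mathcal Y|=9$.
- We show that it is uncomputable on one fixed triple of alphabets, as a function of the source probabilities and the rate. No computable family of converse bounds converges to it there.
- For the sources used, we give a coding scheme with exactly zero leakage and a converse that holds at every blocklength.

### C. Organization

Section II fixes notation and Section III states the problem. Section IV introduces the sources and the bounds common to both results. Sections V and VI treat formulas and algorithms, and Section VII concludes. Proofs are in the appendices.

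## II. Preliminaries

### A. Notations

Logarithms are natural and bits take values $\pm1$. A bit of mean $m$ has entropy $\ln2-\phi(m)$, where $\phi(m)=\sum_{k\ge1}m^{2k}/(2k(2k-1))$. Hence

$$\tfrac12m^2\le\phi(m)\le m^2\ln2-(\ln2-\tfrac12)\,m^2(1-m^2).\tag{1}$$

A random set has *density* $\mathbf s$ if it contains each index $\alpha$ independently with probability $s_\alpha$. Random sets are independent of the data and are always included in the conditioning. For a law $\mu$ of bits $(V_\alpha)$ and a set $\Lambda$ of density $\mathbf s$, put

$$N_\mu(\mathbf s)=\mathbb E\big[|\Lambda|\ln2-H_\mu(V_\Lambda)\big].$$

The bracket is a nonnegative, increasing, supermodular set function. This and the chain rule give four facts.

- **(N1)** $N_\mu$ is increasing, and $N_\mu(\theta\mathbf s)\le\theta N_\mu(\mathbf s)$ for $0\le\theta\le1$.
- **(N2)** $N_\mu$ is superadditive over disjoint groups of bits. In particular, $N_\mu(\mathbf s)\ge\sum_\alpha s_\alpha\phi(\mathbb E_\mu V_\alpha)$.
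- **(N3)** Conditioning $\mu$ on a variable $W$ raises the mean of $N$ by an amount in $[0,H(W)]$.
- **(N4)** If $\Lambda$ has density $\mathbf s$, the mean of $N_{\mu(\cdot|V_\Lambda)}(\mathbf s')$, taken over the bits outside $\Lambda$, is at most $N_\mu(\mathbf s+\mathbf s')$.

When a law is itself random, $\mathbb E$ averages over the law, the sample drawn from it, and all random sets.

### B. Definitions

**Definition 1 (Finite-letter formula).** On fixed alphabets, a finite-letter formula is an expression in finitely many source letters and finitely many auxiliary variables with bounded alphabets. It may use probabilities, entropies, algebraic operations, $\exp$, $\ln$, and finitely many nested constrained suprema and infima.

Every such formula is definable in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. This structure is o-minimal [20]: every definable subset of $\mathbb R$ is a finite union of points and intervals.

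**Definition 2 (Actions and patterns).** Let $\mathcal G$ be a finite alphabet closed under formal inverses. Let $\mathcal K$ be a finite set of nonempty words that contains every $g^{-1}g$. An *action* is a finite set $\Omega$ with permutations $\sigma_g$ such that $\sigma_{g^{-1}}=\sigma_g^{-1}$. Write $\sigma_{g_1\cdots g_k}=\sigma_{g_1}\circ\cdots\circ\sigma_{g_k}$. A *pattern* is a subset of $\mathcal K$ containing every $g^{-1}g$. The pattern of a point $\omega$ is $\{w\in\mathcal K:\sigma_w\omega=\omega\}$, and the *pattern law* is its distribution for uniform $\omega$.

**Theorem A** ([14, Thm. 7.3] with [15, Thm. 2.31]; see [12, Prop. 2]). *An algorithm maps each $k$ to $\mathcal G_k$, $\mathcal K_k$ and a set $\mathcal Z_k$ of patterns with the following property. If the $k$-th Turing machine halts on empty input, some action has all its patterns in $\mathcal Z_k$. Otherwise there is $\delta_k>0$ such that, in every action, at least a fraction $\delta_k$ of the points have patterns outside $\mathcal Z_k$.*

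## III. Problem Formulation

Let $(S_i,X_i,Y_i)$ be i.i.d. on finite alphabets. A mechanism generates a finite-valued $U$ from $X^n$. It is *private* if $I(U;S^n)=0$. The rate–utility function is

$$J(R)=\sup_{n\ge1}\ \sup\Big\{\tfrac1nI(U;Y^n):\ I(U;X^n)\le nR,\ I(U;S^n)=0\Big\}.\tag{P1}$$

The term $n=1$ is the problem of [5], [6], with unrestricted output size. Repeating a mechanism on independent blocks preserves its rate, utility and privacy, so $n$ may be taken arbitrarily large.

## IV. Proposed Construction

Both theorems use sources of one kind, which we call *parity sources*.

There are finitely many *classes* $z$, with law $p$. An *ordinary letter* of class $z$ is a uniform element of a binary vector space. It has $d$ *features*, each a product of some of its bits. Feature $\alpha$ has a *visibility*, a *strength* $\lambda_\alpha\le\frac12$ and a *threshold* $\theta_\alpha<1$, which may depend on the class. Features are of three kinds:

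- *carriers* $B_i$ have threshold zero and visibility at most their strength;
- *targets* $A_j$ have a common visibility $\epsilon$;
- *checks* have visibility zero.

We write $V_\alpha$ for a feature of any kind, and $\mathbf t$ for the vector of carrier visibilities.

Let $\mathcal S=\{0,\pm1\}^d$. For an ordinary letter $x$ with feature values $v_\alpha$, define

$$g_s(x)=\prod_\alpha\big(1+\lambda_\alpha(s_\alpha v_\alpha-|s_\alpha|\theta_\alpha)\big),\qquad P_{S|X}(s|x)=\frac{g_s(x)}{|\mathcal S|\,\bar g_z},$$

where $\bar g_z=\prod_\alpha(1-\frac23\lambda_\alpha\theta_\alpha)$.

The observation $X$ is ordinary with probability $\frac12$. Otherwise it is one of $|\mathcal S|$ *anchors* $x_s$, and $x_s$ produces $S=s$. The anchor probabilities are chosen to make $S$ uniform. They are positive in both constructions below, because there $g_s/\bar g_z<2$.

Let $Z$ be the class of $X$, or $X$ itself if $X$ is an anchor. The variable $Y$ shows $Z$, and shows each feature independently with probability equal to its visibility. Put

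$$c_0=H(Z)-\tfrac12\ln|\mathcal S|+\tfrac12\sum_zp(z)\ln\bar g_z .$$

For a law $\mu$ of the ordinary letters of a block with given classes, put

$$\gamma(\mu)=\ln\max_{(s_i)}\mathbb E_\mu\prod_i g_{s_i}(X_i)\ \ge0.$$

This is the price of hiding $\mu$ exactly. Call $z^n$ *typical* if its frequencies are within $n^{-1/3}$ of their probabilities.

**Lemma 1 (Exactly private codes).** *Suppose that for each typical $z^n$ a subspace of the product of the ordinary letter spaces is given such that, uniformly in $z^n$:*

1. *it has at most $e^{nr+o(n)}$ cosets;*
2. *the uniform law on each coset has $\gamma\le n\gamma_0$;*
3. *given $Z^n=z^n$, the coset of $X^n$ carries at least $n\iota-o(n)$ nats about $Y^n$.*

*Then $J(R)\ge c_0+\iota-\gamma_0$ for all $R>c_0+r$.*

The proof is given in Appendix A.

For a law $\nu$ and a set $\Lambda$ of carriers, write

$$m_j(\Lambda)=\mathbb E_\nu[A_j\mid V_\Lambda],\qquad F_j(\Lambda)=A_j\,m_j(\Lambda).$$

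Let $\bar F_j^{\mathbf s}$ be the average of $F_j(\Lambda)$ over $\Lambda$ of density $\mathbf s$, with the sample held fixed. Then $\mathbb E\bar F_j^{\mathbf s}=\mathbb E\,m_j(\Lambda)^2$.

**Lemma 2 (Converse).** *Let $U$ be private, and let $\mu$ be the law of the ordinary letters given $(U,Z^n)$. Let $\Psi$ be a set of targets of density $\eta\ge\epsilon$, and let $\nu=\mu(\cdot|V_\Psi)$. Put $\Phi=\mathbb E\sum_j\phi(m_j(\Lambda))$, with $\Lambda$ of density $\mathbf t$. Then*

$$I(U;Z^n)\le nc_0-\mathbb E\gamma(\mu),\tag{2}$$

$$I(U;Y^n)\le I(U;Z^n)+\mathbb EN_\mu(\mathbf t)+\epsilon\Phi,\tag{3}$$

$$\mathbb E\gamma(\nu)\le\mathbb E\gamma(\mu)+\mathbb E|\Psi|\ln2.\tag{4}$$

**Lemma 3 (Tests).** *Let $\nu$ be any law of ordinary letters, and let $s_\alpha\le\lambda_\alpha$ for all $\alpha$.*

*(a) $N_\nu(\mathbf s)\le\gamma(\nu)+\sum_\alpha s_\alpha\theta_\alpha$.*

*(b) If $\mathbf s$ is supported on carriers, and $0<\lambda\le\frac14$ is at most every target strength, then*

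$$\sum_j\mathbb E\big(|\bar F_j^{\mathbf s}|-\theta_j\big)_+\le\frac{\gamma(\nu)-N_\nu(\mathbf s)}{\lambda}+4\lambda\,\#\{\text{targets}\}.$$

Both proofs are given in Appendix B. Lemma 2 says that utility beyond $c_0$ comes from predicting targets from carriers. Lemma 3 limits this predictability sample by sample, and not only on average.

## V. Definability Analysis

Fix $\tau,\epsilon\in(0,1)$. Take $d=1$ and two classes, each consisting of one uniform bit.

- The first class has probability $1/(1+\tau)$. Its bit is a carrier of visibility and strength $\frac12$.
- The second class has probability $\tau/(1+\tau)$. Its bit is a target of visibility $\epsilon$, strength $\frac14$ and threshold $\tau$.

Thus $|\mathcal S|=3$, $|\mathcal X|=7$ and $|\mathcal Y|=9$. A letter is a target with probability $f=\tau/(2+2\tau)$. Define the normalized first-order gain

$$\varrho(\tau)=\limsup_{\epsilon\downarrow0}\frac{J(c_0+f\ln2+\epsilon)-c_0}{\epsilon f\tau\ln2}.$$

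**Theorem 1.** *For every $\tau\in(0,1)$ we have $\varrho(\tau)\le1$. Equality holds if and only if $\tau=2^{-k}$ for an integer $k\ge1$.*

The proof is given in Appendix C. Equality forces each target to behave as an eigenfunction of the noise operator with eigenvalue $\tau$. The rate constraint forces the carriers to be nearly independent, and the only eigenvalues are then the powers of $\frac12$.

**Corollary 1.** *On alphabets of sizes $(|\mathcal S|,|\mathcal X|,|\mathcal Y|)=(3,7,9)$, the map $(P_{SXY},R)\mapsto J(R)$ is not definable in any o-minimal expansion of $\mathbb R_{\exp}$. In particular, it has no finite-letter formula, and no fixed blocklength attains it for all such sources.*

*Proof.* Otherwise $\{\tau:\varrho(\tau)=1\}$ would be definable, and it is infinite and discrete. The optimum at a fixed blocklength is a finite-letter formula, since Carathéodory's theorem bounds $|\mathcal U|$. ∎

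## VI. Computability Analysis

Fix $\mathcal G$ and $\mathcal K$. In this section and its proofs, the constants in $O(\cdot)$ depend only on them. The classes are the patterns, with a law $p$ of full support. A *slot* is a pair $(w,k)$ with $w\in\mathcal K$ and $1\le k\le|w|$. Its generator is the $k$-th letter of $w$.

An ordinary letter has the following bits.

- *Fresh bits:* a key $\kappa_g$ for each $g\in\mathcal G$; keys $u_1,\dots,u_{13},u'_1,\dots,u'_{13}$ for each slot; and a payload $y_{w,0}$ for each word. Let $d_0$ be the number of fresh bits.
- *Received bits:* a second version of every key, marked by a tilde, and a payload $y_{w,k}$ for each slot.

In class $z$ the only constraint is that $y_{w,|w|}=y_{w,0}$ for $w\in z$.

The carriers are all the fresh keys and, for each slot $(w,k)$ with generator $g$, the two products

$$\kappa_g\,y_{w,k-1}\prod_hu_h,\qquad y_{w,k-1}\prod_hu'_h.\tag{5}$$

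Number the carriers of a letter by *types* $l=1,\dots,L$. The target of type $l$ is the same expression with received keys, and with $y_{w,k}$ in place of $y_{w,k-1}$. The checks are the products $y_{w,0}\,y_{w,|w|}$.

Let $t=q^{-2}$ for a large integer $q$. Put $t_l=(1+\frac l{2L})t$ and $\tau_l=2t_l-t_l^2$, and use these parameters.

| Feature | Visibility | Strength | Threshold |
|---|---|---|---|
| carrier of type $l$ | $t_l$ | $\tau_l$ | $0$ |
| target of type $l$ | $\epsilon=t^4$ | $\sqrt t$ | $\tau_l$ |
| check of $w$ | $0$ | $\sqrt t$ if $w\notin z$, else $0$ | $2\sqrt t$ |

The alphabets do not depend on $p$ or $t$, and the source is rational when $p$ is. Put

$$R_0=c_0+H(X|Z)-\tfrac12d_0\ln2,\qquad J_0=c_0+\tfrac12\epsilon\ln2\sum_lt_l .$$

The next two propositions hold for all sufficiently small $t$, uniformly in $p$.

**Proposition 1.** *If $p\ge p^*/(1+t^2)$ for the pattern law $p^*$ of some action, then $J(R)\ge J_0-O(t^7)$ for all $R>R_0$.*

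The proof is given in Appendix D.

**Proposition 2.** *If $J(R_0+t)>J_0-t^6$, then some action has a pattern law within total variation distance $O(t^{1/7})$ of $p$.*

The proof is given in Appendix F, using a lemma from Appendix E. It recovers permutations of the block positions from an arbitrary near-optimal mechanism.

The lists $\mathcal K_k$ in Theorem A grow with $k$. To fix the alphabets, we move this dependence into the class probabilities.

**Lemma 4 (A universal word list).** *There are fixed $\mathcal G$ and $\mathcal K$, and a computable sequence of rational polytopes $\Pi_k$ of laws on patterns, with the following property. If the $k$-th machine halts, $\Pi_k$ contains the pattern law of an action. Otherwise $\Pi_k$ is disjoint from the closure of the set of pattern laws.*

The proof is given in Appendix G.

**Theorem 2.** *There are fixed finite alphabets $\mathcal S,\mathcal X,\mathcal Y$ on which the set of rational triples $(P_{SXY},R,y)$ with $J(R)<y$ is not recursively enumerable. Hence, on these alphabets, no algorithm approximates $J(R)$ to a requested accuracy, and no algorithm produces upper bounds that converge to $J(R)$.*

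*Proof.* Use $\mathcal G,\mathcal K$ from Lemma 4. Fix $t_0$ so that both propositions apply for $t\le t_0$ and the error in Proposition 1 is at most $t^6/2$.

Let $C$ be the number of patterns. Consider the laws $p$ proportional to vectors of integers in $[1,C/t^2+1]$. Call such a law *admissible* if $p\ge p^*/(1+t^2)$ for some $p^*\in\Pi_k$. This is decided by a linear program. Every $p^*\in\Pi_k$ has an admissible law, proportional to $\lfloor Cp^*/t^2\rfloor+1$. Every admissible law is within $t^2$ of $\Pi_k$.

Suppose the set in the theorem were enumerable. We could then search for a $t\le t_0$ such that every admissible $p$ satisfies $J(R)<J_0-t^6/2$ for some rational $R>R_0$. If the $k$-th machine halts, the search never succeeds, by Proposition 1. If it does not halt, $\Pi_k$ is at positive distance from all pattern laws, and the search succeeds for small $t$ by Proposition 2. The non-halting machines would thus be enumerable, which is false. ∎

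## VII. Conclusion

Exact privacy changes the nature of the information bottleneck. The block limit has no formula with bounded auxiliary alphabets already for seven observation letters, and it is uncomputable on one fixed triple of alphabets. One-letter solvers such as [6] remain useful for finding achievable points, but no general method can certify their distance from the limit to arbitrary accuracy.

Two questions remain open here. Theorem 1 uses three sensitive values, and we do not settle the binary case. Theorem 2 lets the source probabilities vary, and we do not exhibit a single source with an uncomputable curve.

## Appendix A: Proof of Lemma 1

*Approximate privacy.* Let $T$ consist of $Z^n$ and the coset. Replace it by a symbol $\perp$ if $Z^n$ is atypical, and also independently with probability $1/n$. The posterior given $\perp$ is then at most $nP_X^n$. With $\gamma_1=H(Z)-c_0+\gamma_0$, the hypotheses give

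$$P_{S^n|T}\le e^{n\gamma_1+o(n)}P_S^n,\qquad P_{X^n|T}\le e^{n(H(Z)+r)+o(n)}P_X^n,$$

and $I(T;Y^n)\ge n(H(Z)+\iota)-o(n)$.

Fix $\delta>0$. Draw a list of $M=\lceil e^{n(\gamma_1+\delta)}\rceil$ independent copies of $T$, and let $Q$ be the average of their posteriors on $\mathcal X^n$. Then $\mathbb EQ=P_X^n$. Mixing $M$ laws adds at most $\ln M$ to the entropy, so

$$\mathbb ED(Q_{Y^n}\|P_Y^n)\ge n(c_0+\iota-\gamma_0-\delta)-o(n).$$

Note that $c_0\ge0$, by (2) with constant $U$. Jensen's inequality therefore gives

$$\mathbb ED(Q\|P_X^n)\le\ln\mathbb E\sum_x\frac{Q(x)^2}{P_X^n(x)}\le\ln\Big(1+\frac{e^{n(H(Z)+r)+o(n)}}M\Big)\le n(c_0+r)+o(n).$$

Let $\varepsilon=n^{-2}$. Call a list *good* if $Q_{S^n}/P_S^n\in[1-\varepsilon,1+\varepsilon]$ everywhere. By the Chernoff and union bounds, a list is good with probability at least $1/(1+\varepsilon)$ for large $n$. Condition on this event from now on. Mean entropies change by $o(n)$, and $Q^-=Q/(1+\varepsilon)$ has mean at most $P_X^n$.

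*Exact privacy.* Let $P_a$ be the uniform law on the anchors. Choose an integer $k\ge2$ with $P_a\le kP_X$, and put $P'=(kP_X-P_a)/(k-1)$. Both $P_a$ and $P'$ make $S$ uniform.

Let $E$ be the measure on anchor strings whose $S^n$-law is $P_S^n-Q^-_{S^n}$. Then $0\le E\le2\varepsilon P_a^n$. Take $b$ independent good lists. On $n'=(b+k-1)n$ letters define

$$\tilde Q=Q_1^-\otimes\cdots\otimes Q_b^-\otimes P_X^{(k-1)n}+\sum_{i=1}^bQ_1^-\otimes\cdots\otimes Q_{i-1}^-\otimes E_i\otimes P_X^{(b-i)n}\otimes P'^{(k-1)n}.$$

The $S^{n'}$-law of this sum telescopes to $P_S^{n'}$.

Expand $P_X^{kn}=(\frac1kP_a+\frac{k-1}kP')^{kn}$. The number of factors $P_a$ is binomial with mode $n$. So the symmetrization of $P_a^n\otimes P'^{(k-1)n}$ is at most $(kn+1)P_X^{kn}$. Hence the average of $\tilde Q$ over the lists and over all permutations of the positions is at most $(1+\varepsilon')P_X^{n'}$, where $\varepsilon'=2b\varepsilon(kn+1)\to0$.

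With probability $1/(1+\varepsilon')$, let $U$ be the lists and the permutation, with the permuted $\tilde Q$ as its posterior. Assign the remaining part of $P_X^{n'}$ to one more output. That output is private by linearity, so $U$ is private.

Each $\tilde Q$ is within total variation $b\varepsilon$ of $Q_1\otimes\cdots\otimes Q_b\otimes P_X^{(k-1)n}$. The rate is therefore at most $c_0+r+o(1)$, and the utility is at least $\frac b{b+k-1}(c_0+\iota-\gamma_0-\delta)-o(1)$. Let $n\to\infty$, then $b\to\infty$ and $\delta\to0$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Lemma 2.* Fix $(u,z^n)$. Let $s^n$ carry the anchor labels at the anchor positions and the maximizer in $\gamma(\mu)$ elsewhere. Privacy gives

$$|\mathcal S|^{-n}=P(s^n|u)\ge P(z^n|u)\,e^{\gamma(\mu)}\prod_{i\text{ ordinary}}(|\mathcal S|\,\bar g_{z_i})^{-1}.$$

Taking logarithms and expectations yields (2).

Let $\mathbf e$ be the vector of all visibilities. Each visible feature has entropy at most $\ln2$, so $I(U;Y^n|Z^n)\le\mathbb EN_\mu(\mathbf e)$. Raise the target density from $0$ to $\epsilon$. The derivative of $N_\mu$ is the sum over $j$ of the mean of $\phi(\mathbb E[A_j\mid\text{other visible features}])$. Further conditioning increases this mean, so the derivative is at most $\Phi$ on average. This gives (3).

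Finally, $\nu\le\mu/\mu(V_\Psi)$ gives (4). ∎

*Lemma 3.* By multilinearity, $\mathbb E_\nu\prod_\alpha h_\alpha(V_\alpha)\le e^{\gamma(\nu)}$ whenever

$$h_\alpha(v)=1+\lambda'_\alpha(\pm v-\theta_\alpha),\qquad 0\le\lambda'_\alpha\le\lambda_\alpha.$$

Fix a sample with feature values $x_\alpha$. For $\Lambda$ of density $\mathbf s$,

$$\prod_\alpha(1+s_\alpha x_\alpha V_\alpha)=\mathbb E_\Lambda\big[2^{|\Lambda|}\mathbf 1\{V_\Lambda=x_\Lambda\}\big].\tag{6}$$

(a) Each factor on the left of (6) is $1+s_\alpha\theta_\alpha$ times an allowed $h_\alpha$, with $\lambda'_\alpha=s_\alpha/(1+s_\alpha\theta_\alpha)$. By Jensen's inequality,

$$\gamma(\nu)+\sum_\alpha s_\alpha\theta_\alpha\ge\mathbb E_\Lambda\ln\big(2^{|\Lambda|}\nu(x_\Lambda)\big).$$

The right side has mean $N_\nu(\mathbf s)$ over $x\sim\nu$.

(b) Use (6) on the carriers. For each $j$ with $|\bar F_j^{\mathbf s}(x)|>\theta_j$, also use

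$$h_j(v)=1+\lambda\big(\operatorname{sgn}(\bar F_j^{\mathbf s}(x))\,x_jv-\theta_j\big).$$

Apply Jensen's inequality over $\Lambda$ and over $\nu(\cdot|V_\Lambda=x_\Lambda)$, and use $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$. This gives

$$\gamma(\nu)\ge\mathbb E_\Lambda\ln\big(2^{|\Lambda|}\nu(x_\Lambda)\big)+\lambda\sum_j\big(|\bar F_j^{\mathbf s}(x)|-\theta_j\big)_+-4\lambda^2\#\{\text{targets}\}.$$

Average over $x\sim\nu$. ∎

## Appendix C: Proof of Theorem 1

*Attainment.* Let $\tau=2^{-k}$. A typical block has about $2^k>k$ carriers per target. Assign $k$ distinct carriers to each target, without overlaps, and require the target to equal their product.

On any coset, one such group has expected test value $1-\frac14|s_j|\tau\pm\frac14s_j2^{-k}\prod_is_i\le1$. So $\gamma=0$. The whole group is visible with probability $\epsilon\tau$. Lemma 1 applies with $r=f\ln2$ and $\iota=\epsilon f\tau\ln2$, and gives $\varrho\ge1$.

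*Converse.* Suppose $\varrho\ge1$. Take a sequence $\epsilon\to0$ and private mechanisms of rate at most $c_0+f\ln2+\epsilon$ whose normalized gains tend to $\varrho$. Asymptotic notation refers to this sequence, and we pass to subsequences freely.

**a) Choice of $\eta$.** For rational $s$ and $\eta$, let $h(s,\eta)$ be the limit of $\frac1n\mathbb E\sum_jH_\mu(A_j|V_\Lambda,V_\Psi)$. Here $\Lambda$ has density $s$ on the carriers and $\Psi$ has density $\eta$ on the targets. In Lemma 2, let $\eta\ge\epsilon$ tend to zero so slowly that this quantity tends to $h(s,0+)$ for every rational $s\in[0,1]$.

Write $\mathcal C=(U,Z^n,V_\Psi,V_\Lambda)$, and let $A$ be the vector of targets. We claim that any variable $W$ with $I(W;A|\mathcal C)=o(n)$ satisfies

$$\mathbb E\big\|\mathbb E[A|\mathcal C,W]-m(\Lambda)\big\|^2=o(n).\tag{7}$$

Indeed, let $\Psi'$ be an independent set of targets of fixed rational density $\eta'$. Then

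$$\eta'\,\mathbb E\sum_jH(A_j|\mathcal C,W)\ge H(V_{\Psi'}|\mathcal C,W)\ge H(V_{\Psi'}|\mathcal C)-o(n)\ge\eta'n\,h(s,2\eta')-o(n).$$

Letting $\eta'\to0$ shows that $\mathbb E\sum_jI(A_j;W|\mathcal C)=o(n)$. Pinsker's inequality gives (7).

**b) The eigenvalue relation.** By (2), (3) and Lemma 3(a),

$$\mathbb E[\gamma(\mu)-N_\mu(\mathbf t)]=O(\epsilon)n,\qquad\Phi\ge(\varrho f\tau\ln2-o(1))\,n.$$

By (4) and (N3), $\mathbb E[\gamma(\nu)-N_\nu(\mathbf t)]=o(n)$. Lemma 3(b), with $\lambda\to0$ slowly, gives $\mathbb E\sum_j(|\bar F_j^{\mathbf t}|-\tau)_+=o(n)$.

By (1), $\Phi\le\ln2\cdot\mathbb E\sum_j\bar F_j^{\mathbf t}$. Hence $\varrho=1$ and $\mathbb E\sum_j|\bar F_j^{\mathbf t}-\tau|=o(n)$. For $\Lambda$ of density $\frac12$, this means

$$\mathbb E\big\|\mathbb E_\Lambda m(\Lambda)-\tau A\big\|^2=o(n).\tag{8}$$

**c) The carriers are nearly independent.** We have $I(U;X^n)=I(U;Z^n)+\mathbb EN_\mu(\mathbf 1)$. By (3), $I(U;Z^n)\ge nc_0-\mathbb EN_\mu(\mathbf t)-o(n)$. The rate constraint and (N3) then give

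$$\mathbb E[N_\nu(\mathbf 1)-N_\nu(\mathbf t)]\le nf\ln2+o(n).$$

By (8), the carriers predict all but $o(n)$ targets. Fano's inequality yields $\mathbb EN_\nu(\mathbf 1)=\mathbb EN_\nu(2\mathbf t)+nf\ln2-o(n)$, where density $2\mathbf t$ selects all the carriers. Since $N_\nu(\mathbf t)\le\frac12N_\nu(2\mathbf t)$, we obtain

$$\mathbb EN_\nu(2\mathbf t)=o(n).\tag{9}$$

**d) Conditional expectations commute.** Let $(\Lambda,\Lambda')$ be sets of carriers whose membership pairs are i.i.d. over the carriers, with $\Lambda\cap\Lambda'$ of rational density. Given the sets and the sample, draw $\tilde A$ from the $\nu$-law of $A$ given $V_{\Lambda'}$.

The pair $(V_{\Lambda\cap\Lambda'},\tilde A)$ has the same law as $(V_{\Lambda\cap\Lambda'},A)$. By (9),

$$\mathbb E\,I(\tilde A;V_\Lambda|V_{\Lambda\cap\Lambda'})\le\mathbb E\,I(V_{\Lambda'};V_\Lambda|V_{\Lambda\cap\Lambda'})=o(n).$$

Apply (7) to $\tilde A$, with the set $\Lambda\cap\Lambda'$ and $W=(\Lambda,\Lambda',V_\Lambda)$. It gives

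$$\mathbb E\langle m(\Lambda),m(\Lambda')\rangle=\mathbb E\langle m(\Lambda),\tilde A\rangle=\mathbb E\|m(\Lambda\cap\Lambda')\|^2+o(n).\tag{10}$$

**e) Integrality.** For rational $s$, let $v(s)$ be the limit of $\mathbb E\|m(\Lambda)\|^2/(fn)$ at density $s$. By (8), $v(\frac12)=\tau$. Take $\Lambda,\Lambda'$ independent, of densities $\frac12$ and $s$. Then (8) and (10) give

$$v(s/2)=\tau v(s).\tag{11}$$

Next take two sets of density $\frac12$ whose memberships have rational correlation $r\in(-1,1)$. With the sample fixed, expand $m_j(\Lambda)$ in the Fourier basis of the membership bits. Then (10) gives

$$v\Big(\frac{1+r}4\Big)=\sum_{k\ge0}w_kr^k,\qquad w_k\ge0,\quad\sum_kw_k\le1.$$

So $v$ extends analytically to $(0,\frac12)$, where (11) still holds. All its derivatives are nonnegative on $[\frac14,\frac12)$, and hence on $(0,\frac12)$ by (11).

Each derivative $v^{(l)}$ is thus nonnegative and nondecreasing, and $v^{(l)}(s/2)=2^l\tau\,v^{(l)}(s)$. It must vanish when $2^l\tau>1$. So $v$ is a polynomial, and it is nonzero because $v(\frac14)=\tau^2$. Comparing coefficients in (11) gives $\tau=2^{-k}$. ∎

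## Appendix D: Proof of Proposition 1

In a typical block, place $\lfloor(1-2t^2)n/(2|\Omega|)\rfloor$ disjoint copies of the action on ordinary positions, matching patterns with classes. Call these positions *used*. At each used position $i$, require every received key with generator $g$ to equal the corresponding fresh key at $\sigma_gi$. For each slot $(w,k)$ with generator $g$, require

$$y_{w,k}(i)=y_{w,k-1}(\sigma_gi).$$

Then $y_{w,|w|}(i)=y_{w,0}(\sigma_wi)$. The class constraints hold automatically, and all fresh bits remain free. So we may take $r=R_0-c_0$ in Lemma 1.

On a coset, every feature is, up to sign, a product of free bits. Ignore the checks of strength zero. A *circuit* is a minimal nonempty set of features with constant product. There are three kinds.

1. A target at a used position together with the carrier it copies. These pairs are disjoint.
2. A set of checks only. These are the checks of one word $w$ along a nontrivial cycle of $\sigma_w$. Such circuits are disjoint and have at least two elements.
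3. Any other circuit. It has at least 14 elements.

For the last claim, replace each target at a used position by the carrier it copies. We get a nonempty set of distinct keyed features in which every key occurs an even number of times. It must contain a product of the form (5), or its target version at an unused position. It must then also contain the 13 slot keys of that product.

Each feature involves boundedly many free bits, and each free bit occurs in boundedly many features. A circuit is connected through shared bits. Hence there are at most $O(1)^kn$ circuits of size $k$.

A factor of $g_s$ with $s_\alpha\ne0$ equals $(1-\lambda_\alpha\theta_\alpha)(1\pm\beta_\alpha V_\alpha)$, where $\beta_\alpha=\lambda_\alpha/(1-\lambda_\alpha\theta_\alpha)=O(\sqrt t)$. A set with constant product is a disjoint union of circuits. Therefore

$$\mathbb E\prod_\alpha(1\pm\beta_\alpha V_\alpha)\le\prod_{\text{circuits }C}\Big(1+\prod_{\alpha\in C}\beta_\alpha\Big),$$

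where only features with $s_\alpha\ne0$ are counted.

A circuit of the first kind is cancelled exactly by the prefactor $1-\sqrt t\,\tau_l$ of its target. A circuit of the second kind is cancelled by the prefactor of one check, since $(1-2t)(1+t/(1-2t)^2)\le1$. The remaining circuits contribute $e^{O(t^7)n}$. So $\gamma_0=O(t^7)$.

The information of the coset about $Y^n$ is $\ln2$ times the expected drop in rank of the visible features. Each visible circuit of the first kind lowers the rank by one. Before conditioning, the expected rank deficiency is $O(t^{14})n$. Thus $\iota\ge\frac12(1-2t^2)\epsilon\ln2\sum_lt_l-O(t^{14})$, and Lemma 1 completes the proof. ∎

## Appendix E: A Sparse Dictatorship Lemma

The following is a variant of [18].

**Lemma 5.** *Let $\Lambda,\Lambda'$ be independent subsets of a finite set, with densities $0<t_i\le\frac12$. Let $F$ be a set function with values in $[-1,1]$, and put*

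$$\Delta=\mathbb E\big(F(\Lambda\cup\Lambda')-F(\Lambda)-F(\Lambda')\big)^2+\mathbb E\big[F(\Lambda)^2(1-F(\Lambda))\big]+\big(\mathbb EF(\Lambda)\big)^2.$$

*Then some set $D$ satisfies*

$$\mathbb E\big(F(\Lambda)-|\Lambda\cap D|\big)^2+\Big(\sum_{i\in D}t_i\Big)^2=O(\Delta),$$

*with an absolute constant.*

*Proof.* We may assume that $\Delta$ is small, since otherwise $D=\emptyset$ works. Let $\xi_i,\xi_i'$ be the membership indicators, and let $\chi_I$ denote the normalized characters for the relevant density.

Decompose the function in the first term of $\Delta$ orthogonally over the independent pairs $(\xi_i,\xi_i')$. Its component at $I\ne\emptyset$ is a multiple of $\chi_I(\xi\vee\xi')$ minus $\hat F_I(\chi_I(\xi)+\chi_I(\xi'))$. By Bessel's inequality, $\chi_i(\xi\vee\xi')$ has squared correlation at most $\frac12$ with $\chi_i(\xi)$. So this component has squared norm at least $(2-4\cdot2^{-|I|})\hat F_I^2$, which is at least $\hat F_I^2$ for $|I|\ge2$.

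Hence the linear part $\ell=\sum_ic_i(\xi_i-t_i)$ of $F$ satisfies $\|F-\ell\|^2\le\Delta$, and $|c_i|\le2$. Put $B=\mathbf 1\{F>\frac12\}$. Since $(F-B)^2\le2F^2(1-F)$, we have $\|\ell-B\|^2\le6\Delta$. As $\mathbb E\ell=0$, it follows that $\|B\|^2=\mathbb EB=O(\sqrt\Delta)$. Therefore $\sum_it_ic_i^2=O(\sqrt\Delta)$.

Let $k_i$ be an integer nearest to $c_i$. Then

$$1-O(\Delta)\le|\mathbb Ee^{2\pi\mathrm i\ell}|^2=\prod_i\big(1-4t_i(1-t_i)\sin^2\pi c_i\big)\le\exp\Big(-8\sum_it_i(c_i-k_i)^2\Big).$$

So $\sum_it_i(c_i-k_i)^2=O(\Delta)$. The set $D'=\{i:k_i\ne0\}$ has $\sum_{D'}t_i=O(\sqrt\Delta)$. Thus $\ell'=\sum_ik_i\xi_i$ satisfies $\|\ell'-B\|^2=O(\Delta)$.

If $k_i\notin\{0,1\}$ and $\Lambda\cap D'=\{i\}$, then $|\ell'-B|\ge1$. These events are disjoint and have probability at least $t_i/2$. Such indices therefore have total density $O(\Delta)$, and deleting them changes $\ell'$ by $O(\Delta)$ in squared norm. Take $D=\{i:k_i=1\}$. ∎

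## Appendix F: Proof of Proposition 2

Take a private $U$ with $I(U;X^n)\le n(R_0+t)$, $I(U;Y^n)>n(J_0-t^6)$ and $n\ge t^{-2}$. Apply Lemma 2 with $\eta=\epsilon$. Let $n_0$ be the number of ordinary positions, so that $\mathbb En_0=n/2$. Write $\boldsymbol\tau$ for the vector of carrier strengths, and $t_\alpha=t_l$ for a carrier or target of type $l$. Counts below are in expectation until a realization is fixed in step e).

**a) Consequences of near-optimality.** By (N1) and Lemma 3(a), $N_\mu(\mathbf t)\le\frac23N_\mu(\boldsymbol\tau)\le\frac23\gamma(\mu)$. Then (2)–(4) give

$$\mathbb E\gamma(\mu)+\mathbb E\gamma(\nu)=O(t^4)n,\qquad\Phi\ge\tfrac n2\ln2\sum_lt_l-t^2n.\tag{12}$$

Also (3) gives $I(U;Z^n)\ge nc_0-O(t^4)n$. The rate constraint then yields

$$\mathbb EH(\mu)=nH(X|Z)-I(U;X^n)+I(U;Z^n)\ge\tfrac n2d_0\ln2-O(t)n.\tag{13}$$

Apply Lemma 3(b) with $\lambda=t^2$, at the densities $\mathbf t$ and $\boldsymbol\tau$. We obtain

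$$\mathbb E\sum_j(\bar F_j^{\mathbf t})^2=O(t^2)n,\qquad\mathbb E\sum_{j\text{ of type }l}\bar F_j^{\boldsymbol\tau}\le nt_l+O(t^2)n.\tag{14}$$

**b) Single carriers predict the targets.** Let $\Lambda,\Lambda'$ be independent, of density $\mathbf t$. Their union has density $\boldsymbol\tau$. By the tower property,

$$\mathbb E\big(F_j(\Lambda\cup\Lambda')-F_j(\Lambda)-F_j(\Lambda')\big)^2=\mathbb E\bar F_j^{\boldsymbol\tau}-2\,\mathbb E\,m_j(\Lambda)^2+2\,\mathbb E(\bar F_j^{\mathbf t})^2.\tag{15}$$

The left side is nonnegative. So (14) gives

$$\mathbb E\sum_{j\text{ of type }l}m_j(\Lambda)^2\le\tfrac n2t_l+O(t^2)n.$$

Compare this with (12), using (1). Three conclusions follow.

- The last bound is an equality up to $O(t^2)n$, for every $l$.
- The left sides of (15) sum to $O(t^2)n$.
- The terms $\mathbb E[F_j^2(1-F_j)]=\mathbb E[m_j^2(1-m_j^2)]$, evaluated at $\Lambda$, sum to $O(t^2)n$.

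Apply Lemma 5 to each $F_j$, with $\nu$ and the sample fixed. We get sets $D_j$ of carriers, independent of $\Lambda$, such that

$$\mathbb E\sum_j\big(F_j(\Lambda)-|\Lambda\cap D_j|\big)^2=O(t^2)n,\qquad\mathbb E\sum_j|D_j|^2=O(n).\tag{16}$$

Comparing the second moments of $F_j(\Lambda)$ and $|\Lambda\cap D_j|$ gives

$$\mathbb E\sum_{j\text{ of type }l}\ \sum_{i\in D_j}t_i=\tfrac n2t_l+O(t^{3/2})n.\tag{17}$$

Call $(j,i)$ an *edge* if $i\in D_j$. By (16) and Cauchy–Schwarz, any $O(\delta)n$ targets meet $O(\sqrt\delta)n$ edges.

**c) Most edges are strong correlations.** Let $\Lambda^+$ be the union of $\Lambda$ and an independent set of carriers whose density $s$ is uniform on $[0,t/4]$. Put $\nu'=\nu(\cdot|V_{\Lambda^+})$. We need three estimates.

First, by the tower property and Jensen's inequality,

$$\mathbb E\big[F_j(\Lambda)^2(1-F_j(\Lambda^+))\big]\le\mathbb E\big[m_j(\Lambda)^2(1-m_j(\Lambda)^2)\big].$$

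Also $|\Lambda\cap D_j|\le2F_j(\Lambda)^2+2(F_j(\Lambda)-|\Lambda\cap D_j|)^2$. Hence

$$\mathbb E\sum_j\sum_{i\in D_j}t_i\big(1-F_j(\Lambda^+\cup\{i\})\big)=\mathbb E\sum_j|\Lambda\cap D_j|\big(1-F_j(\Lambda^+)\big)=O(t^2)n.\tag{18}$$

Second, the derivative of $\mathbb E\,m_j(\Lambda^+)^2$ in $s$ is at least $\sum_i\mathbb E(m_j(\Lambda^+\cup\{i\})-m_j(\Lambda^+))^2$. Averaging over $s$ and using (14),

$$\mathbb E\sum_{j,i}\big(m_j(\Lambda^+\cup\{i\})-m_j(\Lambda^+)\big)^2=O(n).\tag{19}$$

Third, (N4), (12) and Lemma 3(a) show that the mean of $N_{\nu'}$ is

$$\begin{cases}O(t^4)n&\text{at density }t/4\text{ on the carriers outside }\Lambda^+,\\O(t^{3/2})n&\text{at density }\sqrt t\text{ on the targets},\\O(t)n&\text{at density }\sqrt t\text{ on the checks of positive strength}.\end{cases}\tag{20}$$

Let $\zeta=t^{1/3}$. Call a feature *balanced* if its $\nu'$-mean has modulus at most $\zeta$. By (20) and (N2), there are $O(\zeta)n$ unbalanced targets. Likewise, the set $\mathcal B$ of unbalanced carriers outside $\Lambda^+$ has size $O(t^2)n$. By (N3), the second bound in (20) survives conditioning on $V_{\mathcal B}$. So

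$$\mathbb E\sum_j\mathbb E_{\nu'}[A_j|V_{\mathcal B}]^2=O(t)n.\tag{21}$$

For a balanced target $j$, call a carrier $i$ *decisive* if $|m_j(\Lambda^+\cup\{i\})|\ge1-\zeta$. Such an $i$ lies outside $\Lambda^+$. By (19) there are $O(n)$ decisive pairs. Each predicts the wrong sign of $A_j$ with conditional probability at most $\zeta/2$, so $O(\zeta)n$ of them are wrong.

Let $\hat A_j$ be the sign predicted by the first decisive carrier in $\mathcal B$, or $0$ if there is none. Then

$$\mathbb E\sum_j|\hat A_j|\le\mathbb E\sum_j\hat A_jA_j+O(\zeta)n=O(\zeta)n,$$

by (21) and Cauchy–Schwarz. Thus only $O(\zeta)n$ targets have a decisive carrier in $\mathcal B$.

Delete all edges at these targets and at the unbalanced targets. Then delete the non-decisive edges, of which there are $O(t/\zeta)n$ by (18). In total $O(t^{1/6})n$ edges are deleted.

Define $\mathrm d(V,V')=1-|\mathbb E_{\nu'}VV'|$. This is a pseudometric on bits, and it is subadditive under products. On a remaining edge both ends are balanced, and one value of $B_i$ is decisive. So $|\mathbb E_{\nu'}A_jB_i|\ge(1-\zeta)^2-\zeta$, and $\mathrm d(A_j,B_i)\le3\zeta$.

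**d) The edges form a type-preserving matching.** A pair with $\mathrm d\le\frac12$ contributes at least $s^2\phi(\frac12)$ to $N_{\nu'}$ at density $s$. By (20) and (N2), there are at most $O(\sqrt t)n$ disjoint such pairs of targets, and at most $O(t^2)n$ of carriers outside $\Lambda^+$.

Join two targets if they have edges to a common carrier. The non-isolated targets can be partitioned into stars with at least two vertices each. Within a star, all distances are at most $12\zeta$, so a star with $k$ vertices yields at least $k/3$ disjoint pairs. Hence there are $O(\sqrt t)n$ such targets. Delete their $O(t^{1/4})n$ edges.

Every carrier now has degree at most one. A target of degree $k\ge2$ yields at least $k/3$ disjoint pairs of carriers. Deleting $O(t^2)n$ more edges therefore leaves a matching $\mathcal M$. It satisfies

$$\sum_{(j,i)\in\mathcal M}(t_j-t_i)^2+\sum_{\alpha\text{ unmatched}}t_\alpha^2=2n_0\sum_lt_l^2-2\sum_{(j,i)\in\mathcal M}t_jt_i,$$

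where $\alpha$ ranges over carriers and targets. By (17), the right side has mean $O(t^{2+1/6})n$. Distinct types differ by at least $t/(2L)$. So all but $O(t^{1/6})n$ targets are matched to a carrier of their own type.

Extend these matchings to permutations $\pi_l$ of the ordinary positions. From now on $j$ denotes a position, and $A_l(j)$, $B_l(j)$ are its features of type $l$. Then

$$\mathbb E\sum_{l,j}\mathrm d\big(A_l(j),B_l(\pi_lj)\big)=O(t^{1/6})n.\tag{22}$$

**e) The fresh bits are nearly uniform.** Every received bit is a product of targets. By (22) and induction along each word, the received bits are predicted from the fresh bits with $O(t^{1/6})n$ errors. The law $\nu'$ is obtained from $\mu$ by conditioning on $O(t)n$ bits. So (13) and Fano's inequality give

$$\mathbb E\big[n_0d_0\ln2-H_{\nu'}(\text{fresh bits})\big]=O(t^{1/7})n.\tag{23}$$

By (20), the squared means of the checks of positive strength sum to $O(\sqrt t)n$. The class counts differ from $n_0p$ by $O(\sqrt n)=O(t)n$.

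All four error terms are nonnegative. We can therefore fix a realization with $n_0\ge1$ in which those in (22), (23) and the last paragraph are $O(t^{1/7})n_0$. Say that *most* positions have a property if all but $O(t^{1/7})n_0$ do.

We use the following consequence of (23). Let $\chi_j$ be products of boundedly many fresh bits, with each bit in boundedly many $\chi_j$. If $\sum_j\mathrm d(\chi_j,1)=O(t^{1/7})n_0$, then $\chi_j$ is the empty product for most $j$. Indeed, a fixed fraction of the nonempty products with $\mathrm d(\chi_j,1)\le\frac12$ have disjoint supports, and each of these lowers the entropy by at least $\phi(\frac12)$.

**f) Recovering the action.** Let $\pi_g$ be the permutation for the type $\kappa_g$. Fix $w=g_1g_2\cdots$ and put $\rho_k=\pi_{g_1}\circ\cdots\circ\pi_{g_k}$. We prove by induction on $k$ that

$$\sum_j\mathrm d\big(y_{w,k}(j),\,y_{w,0}(\rho_kj)\big)=O(t^{1/7})n_0.\tag{24}$$

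The case $k=0$ is trivial. For the slot $(w,k)$, consider $\kappa_{g_k}$, the 26 slot keys and the two products (5). The corresponding 29 targets at position $j$ have product $1$. Replace each target by its carrier using (22), and replace the payloads using (24) for $k-1$. This gives a product $\chi_j$ of fresh bits as in step e), so $\chi_j$ is empty for most $j$.

Each key, and the payload, occurs in exactly two of the 29 carriers. These incidences connect all 29, and $\rho_{k-1}$ is injective. Thus $\chi_j$ is empty only if all 29 carriers are at one position, which must be $\pi_{g_k}j$. At such $j$, the second product in (5) and its 13 keys identify $y_{w,k}(j)$ with $y_{w,k-1}(\pi_{g_k}j)$, up to sign and the errors in (22). This proves (24).

Write $\pi_w=\rho_{|w|}$. If $w\in z_j$, then $y_{w,|w|}(j)=y_{w,0}(j)$. Step e), applied to $y_{w,0}(j)\,y_{w,0}(\pi_wj)$, shows that $\pi_wj=j$ at all but $O(t^{1/7})n_0$ such positions. If $w\notin z_j$ and $\pi_wj=j$, then the check at $j$ has mean of modulus one minus the $j$-th term of (24). By the bound on the check means, this happens at $O(t^{1/7})n_0$ positions.

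Hence the words of $\mathcal K$ that fix $j$ form exactly $z_j$ for most $j$. Every class contains $g^{-1}g$, so $\pi_{g^{-1}}$ agrees with $\pi_g^{-1}$ at most points. Make this replacement for one letter of each inverse pair. It changes $O(t^{1/7})n_0$ patterns and produces the required action. ∎

## Appendix G: Proof of Lemma 4

We use generators $a,b,c$ and finitely many marker generators. A *mark* is the fixed-point set of a marker. Any subsets of $\Omega$ can be realized as marks on $\Omega\times\{0,1\}$, by letting each marker flip the last coordinate outside its subset.

A *rule* is a condition at $\omega$ involving boundedly many marks of points $w\omega$ and identities $w\omega=w'\omega$. Any fixed finite set of rules is decided by the pattern of $\omega$, for a suitable fixed $\mathcal K$.

**a) Grid rules.** Impose the following.

- $ab\omega=ba\omega$.
- Marks $\mathsf V,\mathsf H,\mathsf D$ are invariant under $b,a,ab$ respectively, and no point lies in exactly two of them.
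- A mark $\mathsf E$ is disjoint from $\mathsf V$, and $\omega\in(\mathsf V\cup\mathsf E)\setminus\mathsf D$ implies $a\omega\in\mathsf E$.

Consider a marking of $\mathbb Z^2$ that obeys these rules, with $a,b$ the unit shifts. The marks $\mathsf V,\mathsf H,\mathsf D$ have the forms $\{i\in V_0\}$, $\{j\in H_0\}$ and $\{i-j\in D_0\}$.

If $|V_0|\ge2$, the rule for $\mathsf E$ forces $D_0\ne\emptyset$, and then $H_0\ne\emptyset$. After a translation all three sets contain $0$. They are then equal and closed under subtraction, so they equal $N\mathbb Z$ for some *mesh* $N$.

Every mesh is realized on $\mathbb Z_N^2$, with $\mathsf E=\{1\le i\le j\le N-1\}$. Call the points of $\mathsf V\cap\mathsf H$ *corners*.

**b) A machine with registers.** Consider registers $0,1,2,\dots$, each holding a permutation $c_i$ of a set $\Omega$ and a function $\beta_i:\Omega\to\{0,1\}$. An *instruction* at position $i$ either swaps registers $i$ and $i+1$, or asserts one of the following:

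- registers $i$ and $i+1$ have equal contents;
- $c_ic_{i+1}=c_{i+2}$;
- $\beta_i$ is the indicator of the fixed points of $c_i$;
- $\beta_{i+2}=\mathrm{NAND}(\beta_i,\beta_{i+1})$;
- $\beta_i\equiv1$.

Fix a deterministic one-tape machine whose states may issue an instruction at the head position. It never reads the registers. On input $1^k$ it computes the data of Theorem A. It allocates registers to the generators, to the prefixes of the words in $\mathcal K_k$, to the gates of a circuit for membership in $\mathcal Z_k$, and to copies of these where needed. Using swaps, it asserts all their defining relations and that the output is $1$. It also brings every allocated register to position $0$ at some time.

By padding, we may assume that the run has exactly $N_k$ configurations, stays within the first $N_k-3$ cells, and has $N_k$ strictly increasing in $k$.

**c) Machine rules.** Further marks encode tape symbols, the head state and the bit $\beta$. Impose the usual local rules for a space–time diagram [19] in each square of the grid. The bottom row holds some input $1^{k'}$, with the head at the corner. Each row follows from the previous one, and the head stays in the square. The halting state occurs exactly in the top row. A square of mesh $N_k$ then contains the run on $1^k$.

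For a corner $o$, define the contents of register $i$ at time $j$ by

$$c_{i,j}\,o=(a^ib^j)^{-1}c\,a^ib^j\,o,$$

and let $\beta_{i,j}(o)$ be the bit marked at $a^ib^jo$.

Since $a$ and $b$ commute, every instruction is a rule at the point $\omega=a^ib^jo$. For example, the product assertion reads $c\,(a^{-1}ca)\,\omega=a^{-2}ca^2\omega$. Impose these rules. Below the top row, also require unswapped registers to keep their contents, that is, $b^{-1}cb\,\omega=c\,\omega$ and equal bits at $\omega$ and $b\omega$. Finally, require $c$ to preserve $\mathsf V$ and $\mathsf H$.

Let $\Pi_k$ be the set of laws supported on patterns that obey all the rules, with

$$P(\mathsf V)=1/N_k,\qquad P(\mathsf V\cap\mathsf H)=1/N_k^2 .$$

**d) The halting case.** Take the action on $\Omega$ given by Theorem A, and fill the registers with their intended contents. On $\Omega\times\mathbb Z_{N_k}^2$, let $a,b$ be the shifts and put $c(\omega,i,j)=(c_{i,j}\omega,i,j)$. With the marks described above, every rule holds. So the pattern law lies in $\Pi_k$.

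**e) The converse.** Suppose a sequence of actions has pattern laws converging to a point of $\Pi_k$. The rules then fail at a fraction $o(1)$ of the points. The same is true of failures within any fixed distance of a point.

Record the marks of the points $a^ib^j\omega$ for uniform $\omega$. Any weak limit is a stationary random marking of $\mathbb Z^2$ that obeys the grid rules. Let $N$ be its mesh, with $N=\infty$ if $|V_0|\le1$. By stationarity, $\mathbb E[1/N]=1/N_k$ and $\mathbb E[1/N^2]=1/N_k^2$. So $N=N_k$ almost surely.

Thus corners have limiting density $1/N_k^2$. All but a fraction $o(1)$ of them begin a square that contains the run on $1^k$ and obeys every register rule.

At such a corner $o$, the initial content $c_{i,0}$ of an allocated register maps $o$ into $\mathsf H$, because $\mathsf H$ is preserved by $a$ and $c$. Also $c_{i,0}\,o=c_{0,j}\,o$ for some $j$, and this point lies in $\mathsf V$ because $\mathsf V$ is preserved by $b$ and $c$. So these permutations preserve the set of corners up to a fraction $o(1)$.

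Modify them on that fraction to obtain permutations of the corners. All assertions then hold at all but a fraction $o(1)$ of the corners. Correct the inverses as at the end of Appendix F. We obtain actions of $\mathcal G_k$ in which a fraction $1-o(1)$ of the patterns lie in $\mathcal Z_k$. By Theorem A, the $k$-th machine halts. ∎
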